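# The topology of the set of planar potentials with simple low eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason and Sigalotti proved generic controllability properties of the bilinear Schrödinger equation by carrying information along paths of potentials on which no eigenvalues cross. We ask how many essentially different such paths there are, and whether they can be chosen in families. Let $\mathcal R_k$ be the set of bounded potentials on a bounded planar domain whose first $k$ Dirichlet eigenvalues are simple. We prove that $\mathcal R_2$ has the homotopy type of the real projective plane, whatever the domain. For every $k\ge2$, the fundamental group of $\mathcal R_k$ is $(\mathbf Z/2)^{k-1}$ and the projective plane is a homotopy retract of $\mathcal R_k$. Thus loops are classified by the sign changes of the eigenfunctions, whereas two-spheres carry an integer invariant which forces level crossings and is not detected by the eigenline bundles. This obstruction disappears after suitable very low levels are inserted in a small disc. The proofs use monotone deformations adapted to nodal domains and weakly coupled wells.

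## 1 Introduction

We study the operators
$$-\Delta+V(x),\qquad V\in L^\infty(\Omega,\mathbf R),\tag{1}$$
with Dirichlet conditions on a nonempty, bounded, connected open set $\Omega\subset\mathbf R^2$. Nothing is assumed about the regularity of $\Omega$ or the number of its holes. Our object is the set $\mathcal R_k$ of potentials for which the first $k$ eigenvalues $\lambda_1,\dots,\lambda_k$ are simple. On this set the normalized eigenfunctions $\phi_1,\dots,\phi_k$ are defined up to sign.

The set $\mathcal R_k$ is open and dense [2]. Using a theorem of Teytel [21], Mason and Sigalotti showed that any two potentials are joined by an analytic path whose interior points have simple spectrum [16, Proposition 2.12]. Such paths are their main tool for proving that the controllability conditions of [6] are generic. In particular, $\mathcal R_k$ is connected. This leads to the following question.

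*Can two paths with the same ends be deformed into each other without creating a level crossing? More generally, what is the homotopy type of $\mathcal R_k$?*

On an interval all eigenvalues are simple, so the plane is the first case in which the question arises.

One obstruction is classical: a loop cannot be contracted if an eigenfunction comes back with the opposite sign [14]. This test has been used to locate multiple eigenvalues of triangles [4] and of Dirac operators [17]. For real symmetric $n\times n$ matrices, the analogue of $\mathcal R_k$ retracts onto a flag manifold, whose higher homotopy groups vanish in a range that grows with $n-k$. See Arnold [3] and Agrachev [1] for the topology of multiple eigenvalues of matrices. For differential operators, the earlier results that we know of concern the codimension of the multiple locus [10, 11, 21] or the size of multiplicities [7, 8, 9, 20]. They do not determine the homotopy groups of its complement.

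The matrix model suggests that in infinite dimension signs are the only obstruction. We show that for (1) this is true for loops and false for spheres. Fix $x_0\in\Omega$.

* The map $V\mapsto[\phi_2(x_0):\partial_1\phi_2(x_0):\partial_2\phi_2(x_0)]$ is a homotopy equivalence from $\mathcal R_2$ to $\mathbf{RP}^2$ (Theorem 3.1).
* For every $k\ge2$, its restriction to $\mathcal R_k$ has a right homotopy inverse. The subset of $\mathcal R_k$ on which none of $\phi_1,\dots,\phi_k$ vanishes at $x_0$ is contractible (Theorem 4.3).
* The sign changes of $\phi_2,\dots,\phi_k$ identify $\pi_1(\mathcal R_k)$ with $(\mathbf Z/2)^{k-1}$ (Theorem 4.6).
* A compact family without sign obstruction can be contracted, keeping the same $k$ levels simple, once suitable levels have been inserted far below them (Theorem 5.1).

We do not determine the full homotopy type of $\mathcal R_k$ for $k\ge3$.

That the map in the first item is well defined is Cheng's observation [8], which he used to bound the multiplicity of $\lambda_2$ on the sphere by three. The new point is that these three numbers contain all the homotopy information of a family of potentials. To prove it, we deform the operator until its two nodal domains behave like the plates of a condenser, and then we move the plates.

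Several ideas have antecedents. Borsuk–Ulam arguments on a single second eigenspace are due to Sévennec [20], and connected positive and negative supports were used for graphs in [15]. Producing low eigenvalues from weakly coupled pieces is in the spirit of Colin de Verdière [9] and of [16, Lemma 3.3]. Obstructions that vanish when levels are added are called fragile in band theory [5, 19].

Section 2 collects the analytic tools. Section 3 treats $\mathcal R_2$, and Section 4 treats $\mathcal R_k$ by induction on $k$. Section 5 studies the insertion of deep levels, and Section 6 discusses what remains open.

## 2 Mathematical framework

### 2.1 Notations

All functions are real-valued. We write $|A|$ for the area of $A$ and $B(x,r)$ for an open disc. Let
$$Q_V(u)=\int_\Omega\big(|\nabla u|^2+Vu^2\big),\qquad u\in H^1_0(\Omega).$$
For an open set $\omega\subset\Omega$, let $\lambda_j(\omega,V)$ be the eigenvalues of $Q_V$ on $H^1_0(\omega)$, in nondecreasing order and with multiplicity. We omit $\omega$ when it is $\Omega$. Thus
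$$\mathcal R_k=\{V\in L^\infty(\Omega)\mid\lambda_1(V)<\dots<\lambda_{k+1}(V)\},$$
with the norm topology. The first eigenvalue is always simple, so $\mathcal R_1=L^\infty(\Omega)$. We take $\phi_1>0$.

A *family* is a continuous map defined on a compact metric space. Between metrizable Banach manifolds, a weak homotopy equivalence is a homotopy equivalence [18]. We use this without further comment.

### 2.2 Basic facts

Eigenfunctions belong to $W^{2,p}_{\rm loc}$ for every $p<\infty$, hence to $C^1(\Omega)$. On an open set where the potentials stay bounded, $L^2$ convergence of eigenfunctions with bounded eigenvalues implies $C^1_{\rm loc}$ convergence. In particular, the eigenfunction of a simple eigenvalue depends continuously on $V$ in $L^2\cap C^1_{\rm loc}$, up to sign.

**Theorem 2.1** (Hartman–Wintner [12]; see also [13, Section 2]). *Let $u\not\equiv0$ solve $\Delta u=Vu$ on a connected open subset of $\mathbf R^2$, with $V$ bounded. If $u(x)=0$, there is a nonzero homogeneous harmonic polynomial $P$, of some degree $n\ge1$, such that*
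$$u(x+y)=P(y)+o(|y|^n),\qquad\nabla u(x+y)=\nabla P(y)+o(|y|^{n-1}).$$

It follows that the zero set of $u$ has area zero, and that $u$ takes both signs near each zero.

Let $\phi$ be an eigenfunction with eigenvalue $\lambda$ and let $A$ be a nodal domain, that is, a component of $\{\phi\ne0\}$. Then $\phi1_A\in H^1_0(\Omega)$ and $Q_{V-\lambda}(\phi1_A)=0$. By Courant's theorem, an eigenfunction for $\lambda_j$ has at most $j$ nodal domains.

The Hölder and Sobolev inequalities give
$$\int_\Omega u^2\le C_\Omega\,|\{u\ne0\}|^{1/2}\int_\Omega|\nabla u|^2,\qquad u\in H^1_0(\Omega).\tag{2}$$
Therefore every nodal domain satisfies
$$|A|\ge\big(C_\Omega\|V-\lambda\|_\infty\big)^{-2}.\tag{3}$$

**Lemma 2.2** (Cheng [8]). *If $V\in\mathcal R_2$, the sets $\{\phi_2>0\}$ and $\{\phi_2<0\}$ are nonempty and connected, and $(\phi_2,\nabla\phi_2)$ vanishes nowhere in $\Omega$.*

*Proof.* The first assertion follows from Courant's theorem and orthogonality to $\phi_1$. Suppose that $(\phi_2,\nabla\phi_2)$ vanishes at $x$. By Theorem 2.1 there are four short segments issuing from $x$ on which $\phi_2$ has the signs $+,-,+,-$, in cyclic order. Join the ends of the segments of equal sign by polygonal paths inside their nodal domain. This gives two closed curves which meet only at $x$ and cross there, which is impossible in the plane. ∎

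The next lemma is a standard variant of [16, Lemma 3.3].

**Lemma 2.3.** *Let $\omega,\omega_n\subset\Omega$ be nonempty open sets. Let $(V_n)$ be bounded in $L^\infty(\Omega)$ and converge in measure to $V$. Let $P_n$ be continuous nonnegative quadratic forms on $H^1_0(\Omega)$. Assume that:*

*(i) each $v\in C_c^\infty(\omega)$ is supported in $\omega_n$ and satisfies $P_n(v)=0$ for $n$ large;*

*(ii) if $u_n\in H^1_0(\omega_n)$ and $P_n(u_n)$ is bounded, then every weak limit point of $(u_n)$ belongs to $H^1_0(\omega)$.*

*Then the $j$-th eigenvalue of $Q_{V_n}+P_n$ on $H^1_0(\omega_n)$ tends to $\lambda_j(\omega,V)$. Every sequence of corresponding normalized eigenfunctions has a subsequence converging in $L^2$ to an eigenfunction for $\lambda_j(\omega,V)$.*

*Proof.* By (i) and the min-max principle, the upper limit of the $j$-th eigenvalue is at most $\lambda_j(\omega,V)$. Hence the first $j$ orthonormal eigenfunctions are bounded in $H^1_0$, and $P_n$ is bounded on them. Along a subsequence their eigenvalues converge, and they converge in $L^2$ to orthonormal elements of $H^1_0(\omega)$. Testing against $C_c^\infty(\omega)$ shows that the limits are eigenfunctions with the limiting eigenvalues. This gives the reverse inequality. ∎

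We use the lemma in two situations. In the first, obstacles of arbitrary height shrink to a finite set $F$. They have no effect in the limit, because $H^1_0(\Omega\setminus F)=H^1_0(\Omega)$. In the second, a wall on an annulus or a circle becomes infinitely high and imposes Dirichlet conditions. Since the data may vary with $n$, the convergence is uniform on families.

### 2.3 Conductors

**Definition 2.4.** A *conductor* is a function $b\in C_c^\infty(\Omega)$, $b\ge0$, such that $\{b>0\}$ is nonempty and connected.

If $K$ is a compact subset of a nonempty connected open set $A\subset\Omega$, some conductor supported in $A$ is positive on $K$. It suffices to add bump functions on finitely many discs with connected union.

Let $b=b_1+\dots+b_p$ be a sum of conductors. Let $\psi$ be a positive $C^1$ function with bounded Laplacian near $\operatorname{supp}b$, and set $X=\nabla\psi/\psi$. For $U\in L^\infty(\Omega)$ and $L,M\ge0$, consider the form
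$$Q(u)=Q_U(u)-L\int_\Omega bu^2+M\int_\Omega b\,|\nabla u-uX|^2.\tag{4}$$
Integration by parts gives $Q(u)=Q_{\widehat V}(\sqrt a\,u)$, where
$$a=1+Mb,\qquad\widehat V=\frac{\Delta\sqrt a}{\sqrt a}+\frac{U-Lb+M\operatorname{div}(bX)+Mb|X|^2}{a}\in L^\infty(\Omega).\tag{5}$$
We call $\widehat V$ *the potential of* $Q$.

**Lemma 2.5.** *Let these data depend on a parameter in a compact metric space, in such a way that $b_i$, $U$ and $\sqrt b\,X$ are continuous in the $L^\infty$ norm. Assume that $Q_U(u)>0$ whenever $u\ne0$ and $bu=0$. Then, for every $L$ and all sufficiently large $M$, independently of the parameter, $Q$ is positive definite on*
$$F_b=\Big\{u\in H^1_0(\Omega)\ \Big|\ \int_\Omega b_iu=0,\ i=1,\dots,p\Big\}.$$

*Proof.* Otherwise there are $M_n\to\infty$, convergent parameters, and functions $u_n$ of unit $L^2$ norm which satisfy the constraints and on which the form is nonpositive. Then $(u_n)$ is bounded in $H^1_0$ and the last integral in (4) tends to zero.

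A weak limit point $u$ has unit norm, belongs to $F_b$, and satisfies $\nabla(u/\psi)=0$ on $\{b>0\}$. Thus $u=c_i\psi$ on the connected set $\{b_i>0\}$, and the constraints give $c_i=0$. Hence $bu=0$. By lower semicontinuity $Q_U(u)\le0$, a contradiction. ∎

**Corollary 2.6.** *Let $\phi$ be an eigenfunction of $-\Delta+U$ with eigenvalue $0$ and with $p$ nodal domains. There are a smooth function $a\ge1$ and a bounded potential $\widehat V$ such that $\lambda_p(\widehat V)=0$ is simple, with eigenfunction $\sqrt a\,\phi$.*

*Proof.* Choose one conductor in each nodal domain, so that $C_\Omega\|U\|_\infty|\{b=0\}|^{1/2}<1$. Take $\psi=|\phi|$ and $L=0$. By (2) and Lemma 2.5, $\lambda_{p+1}(\widehat V)>0$ for $M$ large.

Since $\nabla\phi-\phi X=0$ on $\operatorname{supp}b$, the function $\phi$ lies in the kernel of $Q$. So $\sqrt a\,\phi$ is an eigenfunction with eigenvalue $0$. It has $p$ nodal domains, and Courant's theorem excludes $\lambda_j(\widehat V)=0$ for $j<p$. ∎

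## 3 The set $\mathcal R_2$ has the homotopy type of the projective plane

Let $\widetilde{\mathcal R}_2$ be the double cover of $\mathcal R_2$ formed by the pairs $(V,\phi)$, where $\phi$ is a normalized second eigenfunction. Fix $x_0\in\Omega$. By Lemma 2.2,
$$\mathbf j(V,\phi)=\big(\phi(x_0),\partial_1\phi(x_0),\partial_2\phi(x_0)\big)$$
defines a continuous map into $\mathbf R^3\setminus\{0\}$. It induces a map $J:\mathcal R_2\to\mathbf{RP}^2$.

**Theorem 3.1.** *For every bounded connected open set $\Omega\subset\mathbf R^2$ and every $x_0\in\Omega$, the map $J$ is a homotopy equivalence.*

Let $\Sigma$ be the boundary of the cube $[-1,1]^3$. A map $S:\Sigma\to\widetilde{\mathcal R}_2$ is *odd* if $S(y)$ and $S(-y)$ have the same potential and opposite eigenfunctions. The theorem will follow from a factorization property.

**Proposition 3.2.** *Let $Z$ be a finite connected simplicial complex and let $f:Z\to\widetilde{\mathcal R}_2$ be continuous. There are an odd continuous map $S:\Sigma\to\widetilde{\mathcal R}_2$ and a continuous map $y:Z\to\Sigma$ such that $f$ is homotopic to $S\circ y$, and $y$ is homotopic to $\mathbf j\circ f$ in $\mathbf R^3\setminus\{0\}$.*

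Its proof requires two lemmas.

A *condenser* is a pair $c=(b_+,b_-)$ of conductors with disjoint supports. We write $b=b_++b_-$. A family of condensers is *tame* if it is continuous in the $C^2$ norm and the mutual distances of $\operatorname{supp}b_+$, $\operatorname{supp}b_-$ and $\partial\Omega$ have a positive lower bound.

Let $\Psi(c)$ be the potential of the form (4) with $U=0$ and $X=0$. It depends on $L$ and $M$, and it is unchanged when $b_+$ and $b_-$ are exchanged.

**Lemma 3.3.** *Let $(c_z)_{z\in Z}$ be a tame family. The following assertions hold if $L$ is large enough and then $M$ is large enough.*

*(a) For every $z$, the potential $\Psi(c_z)$ belongs to $\mathcal R_2$, and its first two eigenfunctions satisfy*
$$\det\begin{pmatrix}\int b_+a^{-1/2}\phi_1&\int b_+a^{-1/2}\phi_2\\ \int b_-a^{-1/2}\phi_1&\int b_-a^{-1/2}\phi_2\end{pmatrix}\ne0.\tag{6}$$

*(b) Suppose that a family $(V_z,\phi_z)$ in $\widetilde{\mathcal R}_2$ is also given, and set $\ell_z=\frac12(\lambda_2(V_z)+\lambda_3(V_z))$. Assume that, for some $\eta>0$ and all $z$,*
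$$\pm\phi_z\ge\eta\ \text{ on }\operatorname{supp}b_\pm(z),\qquad C_\Omega\|V_z-\ell_z\|_\infty\,|\{b(z)=0\}|^{1/2}<1.\tag{7}$$
*Then the families $V_z$ and $\Psi(c_z)$ are homotopic in $\mathcal R_2$.*

*Proof.* We use the following consequence of the min-max principle. If $Q$ is negative definite on a plane and positive definite on a subspace of codimension two, then its potential satisfies $\lambda_2<0<\lambda_3$.

We begin with (b) and omit $z$. Consider the forms (4) with
$$U=t(V-\ell),\qquad\psi=|\phi|^t,\qquad t\in[0,1].$$
On $\operatorname{supp}b$ we have $|\phi|\ge\eta$ and
$$X=t\,\frac{\nabla\phi}{\phi},\qquad\operatorname{div}X=t\Big(V-\lambda_2-\frac{|\nabla\phi|^2}{\phi^2}\Big).$$
Hence the potential (5) is continuous in $L^\infty$ with respect to $(z,t,L,M)$.

Fix $\delta>0$ so small that the $\delta$-neighborhoods of $\operatorname{supp}b_\pm$ are disjoint, stay in a fixed compact subset of $\Omega$, and lie in $\{|\phi|\ge\eta/2\}$. Set
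$$u_\pm=\max\big\{0,\,1-\delta^{-1}\operatorname{dist}(\cdot,\operatorname{supp}b_\pm)\big\}\,|\phi|^t.$$
These functions are uniformly bounded in $H^1_0$, and the last integral in (4) vanishes on them. Moreover $\int bu_\pm^2$ has a positive lower bound. For $L$ large, $Q$ is therefore negative definite on $\operatorname{span}(u_+,u_-)$, for all $z$, $t$ and $M$.

Fix such an $L$. By (2), (7) and Lemma 2.5, for $M$ large $Q$ is positive definite on $F_b$, for all $z$ and $t$.

We first deform $V$ into $V-\ell$ by adding constants. This is the potential of the form with parameters $(t,L,M)=(1,0,0)$. We then make three moves.

1. Raise the last parameter from $0$ to $M$. The form stays positive definite on $\{\phi_1(V),\phi_2(V)\}^\perp$, because the added term is nonnegative. It stays negative definite on the span of the positive and negative parts of $\phi$, because the added term vanishes there.
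2. Raise the second parameter from $0$ to $L$. The form decreases, so it stays negative definite on the same plane. It is positive definite on $F_b$ throughout, because it is so at the end.
3. Lower $t$ from $1$ to $0$. The form is negative definite on $\operatorname{span}(u_+,u_-)$ and positive definite on $F_b$.

The potential stays in $\mathcal R_2$ and ends at $\Psi(c)$. This proves (b).

For $t=0$, the choices of $L$ and $M$ use neither $(V,\phi)$ nor (7). This gives the first part of (a). The form is then negative definite on $a^{-1/2}\operatorname{span}(\phi_1,\phi_2)$, where $\phi_j=\phi_j(\Psi(c))$. So this plane meets $F_b$ only at zero, which is (6). ∎

Fix a closed nondegenerate triangle $T\subset\Omega$ with vertices $p_1,p_2,p_3$. For $\sigma\in\{-1,0,1\}^3\setminus\{0\}$, let $T_\pm(\sigma)$ be the convex hull of $\{p_i\mid\sigma_i=\pm1\}$, which may be empty. Let $\mathcal C_\sigma$ be the set of condensers with $b_+>0$ on $T_+(\sigma)$ and $b_->0$ on $T_-(\sigma)$.

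**Lemma 3.4.** *The set $\mathcal C_\sigma$ is nonempty, and every tame family in it is tamely homotopic in $\mathcal C_\sigma$ to a constant.*

*Proof.* The sets $T_\pm(\sigma)$ are disjoint faces of $T$, so $\mathcal C_\sigma$ is nonempty. By symmetry assume that $T_+(\sigma)\ne\emptyset$.

Given a tame family, choose a convex open neighborhood $N$ of $T_+(\sigma)$ such that all the $b_+$ are positive on $\overline N$. Deform $b_+$ linearly into a fixed conductor whose positivity set is $N$.

The supports of all the $b_-$ lie in one compact subset of the connected open set $\Omega\setminus\overline N$. Deform $b_-$ linearly into a fixed conductor which is supported in $\Omega\setminus\overline N$ and positive on that compact set.

In each deformation one positivity set contains the other, so the interpolated functions are conductors. Both deformations are tame and stay in $\mathcal C_\sigma$. ∎

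*Proof of Proposition 3.2.* Write $f(z)=(V_z,\phi_z)$.

*Step 1: the map $y$.* Take $p_1=x_0$, $p_2=x_0+(h,0)$ and $p_3=x_0+(0,h)$. Set
$$v_i(z)=\phi_z(p_i),\qquad m(z)=\max_i|v_i(z)|.$$
As $h\to0$, the vector $\big(v_1,(v_2-v_1)/h,(v_3-v_1)/h\big)$ tends uniformly to $\mathbf j\circ f$. It is obtained from $v$ by a linear map of positive determinant. For $h$ small, it follows that $m/h$ has a positive lower bound independent of $h$, and that $y=v/m:Z\to\Sigma$ is homotopic to $\mathbf j\circ f$.

On $T$, the difference between $\phi_z$ and its affine interpolant is $o(h)$, uniformly in $z$. Fix $h$ so that it is at most $m(z)/4$.

*Step 2: condensers in the nodal domains.* Let $\zeta\in Z$. The sets $\{\pm\phi_\zeta>0\}$ are connected and their union has full measure. So we can choose conductors $\beta^\zeta_\pm$ supported in them, with the following properties for $z=\zeta$:

* the pair $(\beta_+^\zeta,\beta_-^\zeta)$ satisfies (7), for some $\eta_\zeta>0$;
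* the set $\{\beta^\zeta_\pm>0\}$ carries more than half of $\int_{\{\pm\phi_z>0\}}\phi_z^2$;
* $\beta^\zeta_\pm>0$ on $T\cap\{\pm\phi_z\ge m(z)/4\}$.

These properties persist for $z$ in a neighborhood of $\zeta$, after decreasing $\eta_\zeta$. Take a finite partition of unity $(\theta_\zeta)$ subordinate to these neighborhoods, and set
$$b_\pm(z)=\sum_\zeta\theta_\zeta(z)\,\beta^\zeta_\pm.$$
By the second property, the positivity sets of any two nonzero terms of the same sign intersect. Hence $b_\pm(z)$ are conductors. The family $c_z=(b_+(z),b_-(z))$ satisfies (7). It is tame, because the $\phi_z$ are equicontinuous on compact sets. The third property and the choice of $h$ give
$$c_z\in\mathcal C_\sigma\quad\text{whenever }\sigma_iy_i(z)\ge\tfrac12\text{ for all }i\text{ with }\sigma_i\ne0.\tag{8}$$

*Step 3: a model family.* The closed faces of $\Sigma$, of all dimensions, are the sets
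$$\Sigma_\sigma=\{w\in\Sigma\mid w_i=\sigma_i\text{ whenever }\sigma_i\ne0\}.$$
If $\Sigma_{\sigma'}\subset\Sigma_\sigma$, then $\mathcal C_{\sigma'}\subset\mathcal C_\sigma$. By Lemma 3.4 and induction on the dimension of the faces, there is a tame family $s$ on $\Sigma$ with $s(\Sigma_\sigma)\subset\mathcal C_\sigma$. We treat one face in each opposite pair and define $s(-w)$ by exchanging the two conductors of $s(w)$.

By compactness there is $\delta\in(0,\frac12]$ such that
$$s(w)\in\mathcal C_\sigma\quad\text{whenever }\sigma_iw_i\ge1-\delta\text{ for all }i\text{ with }\sigma_i\ne0.\tag{9}$$

Subdivide $Z$ so that each $y_i$ oscillates by less than $\delta$ on every simplex. For a simplex $\tau$, put $\sigma_i(\tau)=\pm1$ if $\pm y_i\ge1-\delta$ throughout $\tau$, and $\sigma_i(\tau)=0$ otherwise. Then $\sigma(\tau)\ne0$, and $\mathcal C_{\sigma(\tau')}\subset\mathcal C_{\sigma(\tau)}$ when $\tau'$ is a face of $\tau$.

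By (8) and (9), both $c$ and $s\circ y$ map $\tau$ into $\mathcal C_{\sigma(\tau)}$. Applying Lemma 3.4 to the boundaries of the cells $\tau\times[0,1]$, in order of increasing dimension, we obtain a tame homotopy from $c$ to $s\circ y$.

*Step 4: back to potentials.* Choose $L$ and $M$ so that Lemma 3.3(b) applies to $c$, and Lemma 3.3(a) applies to $s$ and to the homotopy just constructed. Then $z\mapsto V_z$ is homotopic in $\mathcal R_2$ to $\Psi\circ s\circ y$.

Since $\Sigma$ is simply connected, $\Psi\circ s$ has two lifts to $\widetilde{\mathcal R}_2$. Since $Z$ is connected, lifting the homotopy shows that $f$ is homotopic to $S\circ y$, where $S$ is one of them.

We have $\Psi(s(-w))=\Psi(s(w))$, so $S$ is either even or odd. If it were even, the determinant (6) would be an odd function on $\Sigma$, because its rows are exchanged under $w\mapsto-w$. But it is continuous and never zero. Thus $S$ is odd. ∎

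*Proof of Theorem 3.1.* The set $\mathcal R_2$ is nonempty and connected by [16, Proposition 2.12]. Applying Proposition 3.2 to a point gives an odd map $S$. In particular $\widetilde{\mathcal R}_2$ is connected.

Let $f$ be defined on a sphere of positive dimension. If $\mathbf j\circ f$ is null-homotopic, then so is $f$, by Proposition 3.2. Hence $\mathbf j$ is injective on homotopy groups.

By Borsuk's theorem, the odd map $\mathbf j\circ S$ has odd degree. Applying Proposition 3.2 to $f=S$ gives a map $S'$ with
$$\deg(\mathbf j\circ S)=\deg(\mathbf j\circ S')\,\deg(\mathbf j\circ S).$$
So $\mathbf j\circ S'$ has degree one, and $\mathbf j$ is surjective on homotopy groups.

Thus $\mathbf j/|\mathbf j|:\widetilde{\mathcal R}_2\to S^2$ is a homotopy equivalence which commutes with the deck transformations. It follows that $J$ induces isomorphisms on all homotopy groups. ∎

## 4 An arbitrary number of simple eigenvalues

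To pass from $k-1$ to $k$, we lower the level of a small well through the $k$-th level. The following condition ensures that the two do not cross.

**Definition 4.1.** Level $j$ of $V$ is *visible at* $x\in\Omega$ if no nonzero eigenfunction for $\lambda_j(V)$ vanishes at $x$. Equivalently, $\lambda_j(V)$ is simple and $\phi_j(x)\ne0$.

**Proposition 4.2.** *Let $k\ge2$ and let $(V_z,x_z)_{z\in Z}$ be a family in $\mathcal R_{k-1}\times\Omega$. Let $Z_1,\dots,Z_k$ be closed, possibly empty, subsets of $Z$ such that level $j$ of $V_z$ is visible at $x_z$ for $z\in Z_j$. Then $(V_z)$ can be deformed in $\mathcal R_{k-1}$, preserving these conditions, into a family whose level $k$ is visible at $x_z$ for every $z$.*

*Proof.* Suppose that a bounded potential is radial on $B(x,r)$. The circular means of an eigenfunction $u$ then solve the radial equation, and are determined by $u(x)$. In particular,
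$$u(x)=0\quad\Longrightarrow\quad\int_{B(x,\rho)}u=0\quad\text{for every }\rho\le r.\tag{10}$$

*Step 1: flattening the potential.* Let $\chi$ be a continuous compactly supported function equal to $1$ on the unit disc. Deform $V_z$ linearly into $\big(1-\chi((\cdot-x_z)/r)\big)V_z$. By Lemma 2.3 and the local uniform convergence of eigenfunctions, all the conditions are preserved if $r$ is small. We may thus assume that $V_z=0$ on $B(x_z,r)\subset\Omega$.

The first $k$ eigenvalues are bounded independently of $r$. For $r$ small, the radial solutions of $-\Delta\Phi=\lambda_j\Phi$, $\Phi(0)=1$, are therefore positive on $B(0,r)$. The integral of $\phi_j(V_z)$ over $B(x_z,r)$ is $\phi_j(x_z)\int_{B(0,r)}\Phi$. So there is $c_0>0$ such that
$$\Big|\int_{B(x_z,r)}\phi_j(V_z)\Big|\ge2c_0\qquad\text{for }z\in Z_j.\tag{11}$$

Write $\lambda_j=\lambda_j(V_z)$. Choose $\delta>0$ such that $\lambda_{j+1}-\lambda_j\ge4\delta$ for $j<k$ and $z\in Z$, and also for $j=k$ and $z\in Z_k$.

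*Step 2: raising a wall.* Let $\beta,\gamma\ge0$ be continuous radial functions whose positivity sets are $\{1<|x|<2\}$ and $\{|x|<1\}$ respectively. Consider
$$V_z^{M,t}=V_z+M\,\beta\Big(\frac{\cdot-x_z}{\varepsilon}\Big)-\frac t{\varepsilon^2}\,\gamma\Big(\frac{\cdot-x_z}{\varepsilon}\Big),\qquad\varepsilon<r/2.$$
These potentials are radial on $B(x_z,r)$.

Let $\kappa_j(t)$ be the Dirichlet eigenvalues of $-\Delta-t\gamma$ on the unit disc. The function $\kappa_1$ is continuous and strictly decreasing. It vanishes at some $t_0>0$, and $\kappa_2(t_0)>0$. For $\varepsilon$ small, define $t_z>0$ by
$$\varepsilon^{-2}\kappa_1(t_z)=\lambda_{k-1}+2\delta.$$
Then $t_z$ is continuous in $z$ and tends uniformly to $t_0$ as $\varepsilon\to0$.

Using Lemma 2.3, fix $\varepsilon$ so small that, for all $z$ and all $M\ge0$:

* $|\lambda_j(V_z^{M,0})-\lambda_j|\le\delta$ for $j\le k+1$;
* (11) holds for $V_z^{M,0}$, with $c_0$ in place of $2c_0$;
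* $\varepsilon^{-2}\kappa_1(0)$ and $\varepsilon^{-2}\kappa_2(t_z)$ exceed $\lambda_{k+1}+\delta$.

By (10), raising $M$ from $0$ to any finite value, with $t=0$, preserves all the conditions.

Let $\mu_j,\psi_j$ be the Dirichlet eigenvalues and eigenfunctions of $-\Delta+V_z$ on $\Omega\setminus\overline{B(x_z,2\varepsilon)}$, the latter extended by zero. Letting $M\to\infty$, we get
$$|\mu_j-\lambda_j|\le\delta\quad(j\le k+1),\qquad\int_{B(x_z,r)}\psi_j\ne0\quad(z\in Z_j).\tag{12}$$

*Step 3: digging the well.* We claim that, for $M$ large, raising $t$ from $0$ to $t_z$ completes the deformation. Otherwise the claim fails along sequences $M_n\to\infty$ and $(z_n,t_n)\to(z,t)$, with $t_n\le t_{z_n}$.

By Lemma 2.3, the limiting operator is the direct sum of the exterior operator and the operator on $B(x_z,\varepsilon)$. The latter has a positive ground state $e$, with eigenvalue at least $\lambda_{k-1}+2\delta$. Its other eigenvalues exceed $\mu_{k+1}$. So the first $k-1$ limiting eigenvalues are $\mu_1,\dots,\mu_{k-1}$, and they are simple. Hence $V_{z_n}^{M_n,t_n}\in\mathcal R_{k-1}$ for $n$ large.

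Along a subsequence there must therefore be normalized eigenfunctions $u_n$, for a fixed level $j$, with $u_n(x_{z_n})=0$. Here either $z_n\in Z_j$ for all $n$, or $j=k$ and $t_n=t_{z_n}$ for all $n$. Let $u$ be a limit point of $(u_n)$ in $L^2$.

In the first case $u=\alpha e+\alpha'\psi_j$. In the second case $u=\alpha e$, because $\mu_{k-1}<\lambda_{k-1}+2\delta<\mu_k$. By (10), $u$ has zero integral on $B(x_z,\varepsilon)$ and on $B(x_z,r)$. The first of these facts gives $\alpha=0$. The second, together with (12), gives $\alpha'=0$. This contradicts $\|u\|_{L^2}=1$. ∎

Define
$$\mathcal E_k=\{(V,x)\in\mathcal R_k\times\Omega\mid\phi_k(V)(x)\ne0\},\qquad\mathcal E_k(x_0)=\{V\mid(V,x_0)\in\mathcal E_k\},$$
$$\mathcal U_k(x_0)=\{V\in\mathcal R_k\mid\phi_j(V)(x_0)\ne0\text{ for }j=1,\dots,k\}.$$
For $k\ge2$, the three inclusions
$$\mathcal E_k\subset\mathcal R_{k-1}\times\Omega,\qquad\mathcal E_k(x_0)\subset\mathcal R_{k-1},\qquad\mathcal U_k(x_0)\subset\mathcal U_{k-1}(x_0)\tag{13}$$
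are homotopy equivalences. To see this, apply Proposition 4.2 with $Z$ a closed ball of dimension $n\ge0$ and $Z_k=\partial Z$. For $j<k$, take $Z_j=\emptyset$ for the first two inclusions and $Z_j=Z$ for the third. The proposition says that a ball in the larger space, with boundary in the smaller one, can be deformed into the smaller one through maps of pairs. So each inclusion is a weak homotopy equivalence.

### 4.1 The projective plane is a homotopy retract of $\mathcal R_k$

**Theorem 4.3.** *Let $k\ge2$. The set $\mathcal U_k(x_0)$ is contractible, and $J:\mathcal R_k\to\mathbf{RP}^2$ has a right homotopy inverse. In particular, $\pi_n(S^2)$ is a direct summand of $\pi_n(\mathcal R_k)$ for every $n\ge2$.*

*Proof.* The first assertion follows from the third inclusion in (13), since $\mathcal U_1(x_0)=L^\infty(\Omega)$. The second inclusion in (13) factors through $\mathcal R_k$. Hence $\mathcal R_k\subset\mathcal R_{k-1}$ has a right homotopy inverse. By induction so does $\mathcal R_k\subset\mathcal R_2$, and Theorem 3.1 concludes the proof. ∎

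Along a family $S^2\to\mathcal R_k$, each $\phi_j$ with $j\le k$ can be chosen continuously, so these eigenline bundles are trivial. We define the *degree* of the family as the absolute value of the degree of
$$(\phi_2(x_0),\nabla\phi_2(x_0)):S^2\to\mathbf R^3\setminus\{0\}.$$
Theorems 3.1 and 4.3 give the following.

**Corollary 4.4.** *For every $k\ge2$, every nonnegative integer is the degree of a family $S^2\to\mathcal R_k$. Such a family extends to a family of bounded potentials on the closed ball, with $\lambda_2<\lambda_3$ everywhere, if and only if its degree is zero.*

The couplings $\int_\Omega W\phi_i\phi_j$ of a control potential $W$ are nonzero for generic $(V,W)$ [16, proof of Theorem 3.4]. To keep the first transition directly coupled on an arbitrary compact family of drifts, exactly three control potentials are needed.

**Corollary 4.5.** *(a) For every compact $K\subset\mathcal R_2$ there are $W_1,W_2,W_3\in C_c^\infty(\Omega)$ such that, at each $V\in K$, one of the integrals $\int_\Omega W_l\phi_1\phi_2$ is nonzero.*

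*(b) For every $k\ge2$ there is a compact $K\subset\mathcal R_k$ such that, for all $W_1,W_2\in L^\infty(\Omega)$, both integrals $\int_\Omega W_l\phi_1\phi_2$ vanish at some $V\in K$.*

*Proof.* By Lemma 2.2, $\phi_1\phi_2$ and its gradient do not both vanish at $x_0$. For (a), take a sufficiently concentrated mollifier at $x_0$ and its two partial derivatives.

For (b), let $K$ be the image of a right homotopy inverse $\mathbf{RP}^2\to\mathcal R_k$ of $J$. Its lift $S^2\to\widetilde{\mathcal R}_2$ is odd. So the two integrals define an odd map $S^2\to\mathbf R^2$, which has a zero by the Borsuk–Ulam theorem. ∎

### 4.2 Loops are classified by the signs of the eigenfunctions

Following $\phi_2,\dots,\phi_k$ continuously along a loop defines a homomorphism
$$\operatorname{sgn}_k:\pi_1(\mathcal R_k)\to\{\pm1\}^{k-1}.$$

**Theorem 4.6.** *For every $k\ge1$, $\operatorname{sgn}_k$ is an isomorphism. Hence any two potentials in $\mathcal R_k$ are joined by exactly $2^{k-1}$ homotopy classes of paths in $\mathcal R_k$.*

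*Proof.* The case $k=1$ is trivial. Let $k\ge2$ and assume the result for $k-1$.

*Surjectivity.* By (13), loops in $\mathcal E_k(x_0)$ realize all sign changes of $\phi_2,\dots,\phi_{k-1}$. They preserve $\phi_k$, whose sign is fixed by its value at $x_0$. It remains to find one loop which reverses $\phi_k$.

Take $V\in\mathcal R_k$ and points $x,x'$ with $\phi_k(x)>0>\phi_k(x')$. By (13), $\mathcal E_k$ is connected. A path in $\mathcal E_k$ from $(V,x)$ to $(V,x')$ projects to the required loop.

*Choice of a base point.* Take $k-1$ discs $B(p_i,2\rho)$ whose closures are disjoint and contained in $\Omega$. Choose $\phi\in C^\infty(\Omega)$ which is negative on the discs $B(p_i,\rho)$ and positive outside their closures. We require it to equal $\log(|x-p_i|/\rho)$ near $\partial B(p_i,\rho)$, and to equal the ground state of $-\Delta$ outside a compact subset of $\Omega$. Then $U=\Delta\phi/\phi$ is bounded, and $\phi$ is an eigenfunction of $-\Delta+U$ with eigenvalue $0$ and $k$ nodal domains.

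Corollary 2.6 gives a potential with simple $\lambda_k$ for which $\phi_k<0$ at each $p_i$ and $\phi_k>0$ on each circle $\partial B(p_i,2\rho)$. These conditions are open, so they hold for some $V_*$ in the dense set $\mathcal R_k$.

Each of the discs $B(p_i,2\rho)$ contains a negative nodal domain of $\phi_k(V_*)$. By Courant's theorem there is only one other nodal domain, namely $A=\{\phi_k(V_*)>0\}$. By Theorem 2.1, $A$ contains the complement of these discs in $\Omega$. Thus $A$ is connected and $\pi_1(A)\to\pi_1(\Omega)$ is onto.

*Injectivity.* Let $(V_t)_{t\in[0,1]}$ be a loop at $V_*$ in the kernel of $\operatorname{sgn}_k$. Let $\phi^t$ be a continuous choice of its $k$-th eigenfunction, with $\phi^0=\phi^1=\phi_k(V_*)$. By (3), all nodal domains of all the $\phi^t$ have area at least some $\mu>0$.

Nodal sets have area zero. By compactness we can therefore divide $[0,1]$ into intervals $[t_i,t_{i+1}]$ and find compact sets $K_i\subset\Omega$ such that
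$$|\Omega\setminus K_i|<\mu,\qquad\phi^t\ne0\ \text{ on }K_i\ \text{ for }t\in[t_i,t_{i+1}].$$
Every nodal domain of $\phi^{t_i}$ meets $K_i$.

Start with a point $x\in A$ and alternate two moves. At time $t_i$, keep the potential fixed and move $x$ inside its nodal domain until it reaches $K_i$. Then keep $x$ fixed and let $t$ run to $t_{i+1}$. This defines a path in $\mathcal E_k$ along which $\phi^t(x)>0$.

At the end, $x$ is again in $A$. Keeping $V_*$ fixed, bring $x$ back to its starting point inside $A$. Since $\pi_1(A)\to\pi_1(\Omega)$ is onto, we can do so in such a way that the whole loop described by $x$ is null-homotopic in $\Omega$.

By the induction hypothesis, the resulting loop is null-homotopic in $\mathcal R_{k-1}\times\Omega$. By (13) it is null-homotopic in $\mathcal E_k$. Its projection to $\mathcal R_k$ is a reparametrization of $(V_t)$, which is therefore null-homotopic. ∎

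## 5 Deep levels remove the higher obstructions

The degree comes from Lemma 2.2, which uses the fact that $\lambda_2$ has only one eigenvalue below it. The next theorem shows that this is essential. It applies in particular to every family parametrized by $S^2$.

**Theorem 5.1.** *Let $(V_z)_{z\in Z}$ be a family in $\mathcal R_k$ along which $\phi_1,\dots,\phi_k$ can be chosen continuously. Let $B\subset\Omega$ be a disc and let $\eta>0$. There are an integer $N\ge1$ and a family $(V'_z)$ of bounded potentials, with $V'_z=V_z$ outside $B$, such that:*

*(a) $\lambda_N(V'_z)<-1/\eta$, and $|\lambda_{N+j}(V'_z)-\lambda_j(V_z)|<\eta$ for $1\le j\le k+1$;*

*(b) $\|\phi_{N+j}(V'_z)-\phi_j(V_z)\|_{L^2}<\eta$ for $1\le j\le k$, with suitable signs;*

*(c) $(V'_z)$ is homotopic to a constant through potentials for which $\lambda_{N+1},\dots,\lambda_{N+k}$ are simple.*

*Proof.* We put $k$ wells in $B$ and lower one excited level of each through the first $k$ levels of $V_z$.

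*Step 1: the holes.* Take equal discs $B_1,\dots,B_k$ with disjoint closures in $B$, and let $\Gamma$ be the union of their boundaries. We denote by $\partial_+$ and $\partial_-$ the radial derivatives on $\Gamma$, taken from outside and from inside.

Let $\mu_j,\psi_j$ be the Dirichlet eigenvalues and eigenfunctions of $-\Delta+V_z$ outside the closed discs. By Lemma 2.3, we can fix the discs so small that $|\mu_j-\lambda_j(V_z)|<\eta/2$ for $j\le k+1$. We can also require, for $j\le k$, that $\mu_j$ is simple and that $\|\psi_j-\phi_j\|_{L^2}<\min\{1,\eta/2\}$. This fixes the sign of $\psi_j$ continuously in $z$.

The function $\partial_+\psi_j$ is not identically zero on $\partial B_l$. Otherwise the extension of $\psi_j$ by zero to $B_l$ would contradict Theorem 2.1. By boundary regularity, $\partial_+\psi_j$ is jointly continuous on $Z\times\Gamma$. Hence there is an integer $m$ such that, for all $z$ and all $j,l\le k$, the function $\partial_+\psi_j$ has no zero on some closed arc of $\partial B_l$ of angle $2\pi/m$.

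*Step 2: the wells.* Choose
$$\Lambda>k+\sup_z\|V_z\|_\infty+\sup_z|\mu_{k+1}|,\qquad R=3\Lambda+1/\eta.$$

On the unit disc, take the Dirichlet eigenfunction of the Laplacian of the form $g(r)\sin m\theta$ with $g>0$ on $(0,1)$. Its $2m$ nodal sectors are permuted by the reflections in its nodal lines. Apply Corollary 2.6, with conductors permuted by these reflections. We obtain a symmetric potential for which $\lambda_{2m}$ is simple, with an eigenfunction that is odd under each reflection.

Rescale this potential to a small disc concentric with $B_l$, so that the two gaps adjacent to $\lambda_{2m}$ exceed $R$. Extend it to $B_l$ by a large constant. By Lemma 2.3, the gaps and the parity of the eigenfunction persist. After subtracting a constant, we have a potential $G_l$ on $B_l$ with
$$\lambda_{2m-1}<-R,\qquad\lambda_{2m}=0,\qquad\lambda_{2m+1}>R.$$

Let $e_l$ be a normalized eigenfunction for $0$. The function $\partial_-e_l$ is odd in $\theta$ and $2\pi/m$-periodic. As in Step 1, it is not identically zero. So it takes both signs on every closed arc of angle $2\pi/m$. Consequently
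$$\partial_-e_l\;\partial_+\psi_j>0\ \text{ somewhere on }\partial B_l,\qquad\text{for all }z\text{ and all }j,l\le k.\tag{14}$$
Set $N=k(2m-1)$.

*Step 3: the decoupled homotopy.* Consider the potential equal to $G_l+l+s$ on $B_l$ and to $tV_z$ outside the discs. First lower $s$ from $\Lambda$ to $-\Lambda$, with $t=1$. Then lower $t$ to $0$. This is a homotopy $(U_y)$, $y\in Z\times[0,1]$, which ends at a constant family.

Impose Dirichlet conditions on $\Gamma$. There are then exactly $N$ eigenvalues below $-\Lambda$, and they are below $-1/\eta$. Initially the next $k+1$ eigenvalues are $\mu_1,\dots,\mu_{k+1}$. During the second phase the next $k$ eigenvalues are $1-\Lambda,\dots,k-\Lambda$, and they are simple.

During the first phase, one of the levels $N+1,\dots,N+k$ can be multiple only if its value is $l+s=\mu_j$ for some $j,l\le k$. Its eigenspace is then $\operatorname{span}(\psi_j,e_l)$. We call such an equality a *crossing* of $(j,l)$.

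There are positive functions $\beta_y\in C^1(\Gamma)$, continuous in $y$ and equal to $1$ at both ends of the homotopy, such that
$$\int_{\partial B_l}\beta_y\,\partial_-e_l\,\partial_+\psi_j>0\qquad\text{at every crossing of }(j,l).\tag{15}$$
Indeed, at a given $y$ there is at most one condition on each circle, and it can be met by (14). A function that works at $y$ works near $y$. The conditions are convex, and there are no crossings near the two ends. A partition of unity therefore gives $\beta_y$.

*Step 4: all crossings are avoided.* We claim that, for $M$ large, the levels $N+1,\dots,N+k$ of the forms
$$Q_{U_y}(u)+M\int_\Gamma u^2/\beta_y\tag{16}$$
are simple for every $y$.

Suppose not. By Lemma 2.3, there are $M_n\to\infty$ and parameters $y_n$ converging to a point $y$ at which some $(j,l)$ crosses. There are also eigenfunctions $u_n,v_n$, with a common eigenvalue $\nu_n$, such that $u_n\to\psi_j$ and $v_n\to e_l$ in $L^2$.

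Let $u_n^0\in H^1_0(\Omega\setminus\Gamma)$ solve
$$-\Delta u_n^0=(\nu_n-U_{y_n})u_n\quad\text{in }\Omega\setminus\Gamma,$$
and define $v_n^0$ in the same way. By elliptic regularity, $u_n^0\to\psi_j$ and $v_n^0\to e_l$ in $H^2$ near $\Gamma$, on each side. Thus $F_n=\partial_+u_n^0-\partial_-u_n^0$ converges to $\partial_+\psi_j$ in $H^{1/2}(\Gamma)$.

The function $h_n=u_n-u_n^0$ satisfies
$$\int_\Omega\nabla h_n\cdot\nabla w+M_n\int_\Gamma h_nw/\beta_{y_n}=\int_\Gamma F_nw\qquad\text{for all }w\in H^1_0(\Omega).$$
Equivalently, $M_nh_n$ minimizes
$$\int_\Omega|\nabla w|^2+M_n\int_\Gamma(w-\beta_{y_n}F_n)^2/\beta_{y_n}.$$
Testing with extensions of $\beta_{y_n}F_n$ that are bounded in $H^1_0(\Omega)$ shows that the minimum is bounded. Since $h_n=u_n$ on $\Gamma$, and since the same argument applies to $v_n$, we get
$$M_nu_n\to\beta_y\,\partial_+\psi_j,\qquad M_nv_n\to-\beta_y\,\partial_-e_l\qquad\text{in }L^2(\partial B_l).$$

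The function $v_n-v_n^0$ is harmonic in $B_l$, so Green's formula gives
$$\int_{\partial B_l}(\partial_-u_n^0)\,v_n=\int_{B_l}\big(\nabla u_n^0\cdot\nabla v_n^0-(\nu_n-U_{y_n})u_nv_n\big).$$
The right-hand side is symmetric in $u_n$ and $v_n$. Therefore
$$\int_{\partial B_l}(\partial_-u_n^0)\,M_nv_n=\int_{\partial B_l}(\partial_-v_n^0)\,M_nu_n.$$
The left-hand side tends to zero, because $\psi_j=0$ in $B_l$. The right-hand side tends to the positive integral in (15). This contradiction proves the claim.

*Step 5: bounded potentials.* Fix $M$ so large that the claim holds and that (a) and (b) hold for the initial forms (16). The latter is possible by Lemma 2.3.

Replace the term on $\Gamma$ by the potential $M/(\tau\beta_y)$ on annuli of width $\tau$ around the discs, with $\beta_y$ extended as a function of the angle. The resulting form differs from (16) by at most
$$C\int_{\text{annuli}}\big(|u|\,|\nabla u|+u^2\big)\le C'\tau^{1/4}\|u\|^2_{H^1},$$
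uniformly in $y$. For $\tau$ small, the annuli lie in $B$, and simplicity and the inequalities (a) and (b) persist. Taking for $V'_z$ the initial potentials of this homotopy completes the proof. ∎

## 6 Conclusion

On a bounded planar domain, the paths without level crossings used in [16] are unique up to homotopy in $\mathcal R_k$ once the signs of the eigenfunctions at both ends are prescribed. The corresponding statement fails for families with more parameters. For the second eigenvalue the failure is described completely by the projective plane, and it persists however many further eigenvalues are kept simple.

The homotopy type of $\mathcal R_k$ remains open for $k\ge3$. Section 3 uses that a second eigenfunction has exactly two nodal domains, whereas a third eigenfunction may have two or three. In particular, we do not know whether $\mathcal R_k$ always has the homotopy type of a finite complex. Nor do we know the least number of deep levels needed in Theorem 5.1 to contract a sphere of degree one.
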